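# Gradient Learning under Negative Tilt: A Sharp Small-Bandwidth Threshold for Gradient Descent and the Cost of Going Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tilted gradient learning (TGL) resists outliers by means of a negative tilt $t$, which makes its objective nonconvex. Liu et al. guarantee the convergence of gradient descent for a range of $t$ that shrinks with the sample size and with the least eigenvalue of the kernel matrix. We determine how far this range can be extended. Consider labels bounded by $M$, a kernel bounded by $\kappa^2$, input dimension $n$, bandwidth $s$ and regularization parameter $\lambda\le 2\kappa^2/(es^n)$, and put $\theta=4|t|\kappa^2M^2/(e\lambda s^{2n+2})$. As $s\to0$ with the kernel fixed and $\lambda$ bounded, gradient descent from the origin finds the global minimum for every sample if $\theta<27/2$, and it can be trapped if $\theta>27/2$. The proof rests on a sharp inequality for ridge residuals, which makes the problem convex in the tilted weights. For every $\theta$, a sampling algorithm finds a $(1+\varepsilon)$-approximate minimizer with $O(e^{8\theta/\varepsilon})$ ridge regressions. Under the randomized Gap Exponential Time Hypothesis, and with $n$ part of the input, time exponential in $\theta$ is necessary for small constant $\varepsilon$.

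**Keywords:** gradient learning; tilted empirical risk minimization; spurious local minima; hidden convexity; computational lower bounds

## 1. Introduction

Gradient learning, introduced by Mukherjee and Zhou [1], selects variables by fitting a vector field to the label differences of nearby inputs. Its square loss is sensitive to outliers, and robust variants have therefore been developed. Feng et al. [2] changed the loss, and Christmann and Zhou [3] studied the robustness of regularized pairwise methods in general. Liu et al. [4] proposed tilted gradient learning (TGL), which aggregates the pairwise losses by the tilted risk of Li et al. [5].

The robust range of TGL is $t<0$, where the objective need not be convex. Theorem 3 of [4] asserts strong convexity, and hence linear convergence of gradient descent, when $|t|$ is below a multiple of $n\lambda\beta_{\min}/m$. Here $m$ is the sample size and $\beta_{\min}$ is the least eigenvalue of the kernel matrix. The proof bounds the locality weights by one, which corresponds to bandwidth $s=1$. This range disappears as $m$ grows, whereas the experiments in [4] use $t=-1$ and $t=-10$. It is natural to ask how much tilt gradient descent can tolerate, and how much any efficient algorithm can.

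Related work gives partial answers. For negatively tilted risks, generalization bounds are known [6], but global convergence is obtained under additional hypotheses [5]. For the closely related error entropy and correntropy criteria, convergence is known when the scale parameter is sufficiently large [7,8]. Landscape results for nonconvex M-estimators concern random data models [9,10]. On the negative side, satisfying the largest number of linear equations is hard to approximate [11], and regression with bounded losses is NP-hard [12]. Zhang et al. [13] give algorithms for Lipschitz nonconvex losses whose cost is exponential in a power of the Lipschitz constant, and they show that polynomial dependence is unlikely. To our knowledge, no earlier result locates the tilt at which gradient descent fails, or gives upper and lower bounds of matching exponential order beyond it.

We do both, in terms of the parameter $\theta=4|t|\kappa^2M^2/(e\lambda s^{2n+2})$. The labels are bounded by $M$, and $\eta=e\lambda s^n/(2\kappa^2)$ is at most one. The contributions are the following.

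- **Sharp threshold.** If $\theta<27/2$ and $\eta$ is small enough, gradient descent converges linearly to the global minimum for every sample. This condition involves neither $m$ nor $\beta_{\min}$. If $\theta>27/2$, $\eta$ is small and the kernel is nearly constant at scale $s$, there is a distribution whose samples trap gradient descent with probability tending to one.
- **An algorithm for every tilt.** A $(1+\varepsilon)$-approximate minimizer can be found, with probability at least $5/6$, by solving $O(e^{8\theta/\varepsilon})$ ridge regressions.
- **A lower bound for every algorithm.** Under the randomized Gap Exponential Time Hypothesis, for Gaussian kernels in growing dimension, time $e^{\Omega(\theta)}$ is necessary for some constant $\varepsilon>0$. In particular, polynomial time is impossible once $\theta/\log m\to\infty$.

Section 2 normalizes the objective and establishes the threshold. Section 3 analyzes the sampling algorithm, and Section 4 proves the computational lower bound. Section 5 concludes.

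## 2. Learning Objective

We first recall TGL and then determine when gradient descent solves it.

### 2.1. Gradient Learning with a Negative Tilt

Let $X\subset\mathbb R^n$ be the closure of a bounded open set, and let $K$ be a Mercer kernel on $X$ with $\kappa^2=\sup_xK(x,x)>0$. Write $K_x=K(x,\cdot)$. Let $\mathcal H_K^n$ be the $n$-fold reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a sample $\{(x_i,y_i)\}_{i=1}^m$ with $|y_i|\le M$, put

$$V_{ij}(f)=s^{-n-2}e^{-|x_i-x_j|^2/2s^2}\big(y_i-y_j+f(x_i)\cdot(x_j-x_i)\big)^2 .$$

For $t<0$ and $\lambda>0$, the objective of [4] is

$$L(f)=\frac1t\log\Big(\frac1{m^2}\sum_{i,j=1}^m e^{tV_{ij}(f)}\Big)+\lambda\|f\|^2,\qquad f\in\mathcal H_K^n. \tag{1}$$

Its minimum is attained at some $f=\sum_ic_iK_{x_i}$, and we write $L(c)$ for the resulting function of $c\in\mathbb R^{mn}$. Let $\beta_{\max}$ and $\beta_{\min}$ be the largest and smallest positive eigenvalues of $\mathbf K=(K(x_i,x_j))_{i,j}$. The gradient descent scheme of [4] is

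$$c^0=0,\qquad c^{k+1}=c^k-\alpha\nabla L(c^k),\qquad 0<\alpha\le1/\gamma, \tag{2}$$

where $\gamma$ is any number such that $\nabla^2L(c)\preceq\gamma I$ for all $c$.

Define

$$A^2=\frac{2\kappa^2}{es^n},\qquad B^2=\frac{2M^2}{s^{n+2}},\qquad \theta=\frac{|t|A^2B^2}{\lambda},\qquad \eta=\frac{\lambda}{A^2},\qquad \tau=\theta\eta. \tag{3}$$

We assume $\eta\le1$ throughout. For a probability vector $\phi$ on the $m^2$ ordered pairs, $E_\phi$ denotes the weighted average. The uniform vector is denoted by $p$. With $u=\sqrt\lambda f/B$, we have $L(f)=B^2\mathcal L(u)$, where

$$\mathcal L(u)=-\frac1\tau\log E_p\,e^{-\tau r(u)^2}+\|u\|^2,\qquad r_{ij}(u)=\langle a_{ij},u\rangle-b_{ij}, \tag{4}$$

$$a_{ij}=\frac{1}{\kappa\sqrt\eta}\,\chi\Big(\frac{x_j-x_i}{s}\Big)K_{x_i},\qquad b_{ij}=e^{-|x_i-x_j|^2/4s^2}\,\frac{y_j-y_i}{\sqrt2M}, \tag{5}$$

and $\chi(\xi)=\sqrt{e/2}\,e^{-|\xi|^2/4}\xi$. The map $\chi$ is odd and $2$-Lipschitz. It satisfies $|\chi|\le1$ and sends the ball of radius $\sqrt2$ onto the unit ball. Since $E_p(y_i-y_j)^2\le 2M^2$, we have

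$$\|a_{ij}\|^2\le1/\eta,\qquad b_{ij}^2\le2,\qquad E_pb^2\le1. \tag{6}$$

Let $R_\phi(u)=E_\phi r(u)^2+\|u\|^2$, and let $\phi^u$ be the probability vector proportional to $p\,e^{-\tau r(u)^2}$. Expanding the Kullback–Leibler divergence gives the Gibbs identity

$$R_\phi(u)+\tfrac1\tau\mathrm{KL}(\phi\,\|\,p)=\mathcal L(u)+\tfrac1\tau\mathrm{KL}(\phi\,\|\,\phi^u). \tag{7}$$

Thus $\mathcal L$ lies below $R_{\phi^u}$ plus a constant, and touches it at $u$. It follows that $\nabla\mathcal L(u)=\nabla R_{\phi^u}(u)$, and that $\gamma=2(A^2+\lambda)\beta_{\max}$ is always allowed in (2).

Both terms of (4) are nonnegative, so

$$\mathcal L(u)\le1\quad\Longrightarrow\quad\|u\|\le1\ \text{ and }\ \phi^u\in\Phi:=\{\phi:0<\phi_{ij}\le e^\tau p_{ij}\text{ for all }i,j\}. \tag{8}$$

Jensen's inequality gives $\mathcal L(0)\le1$, and (2) never increases $L$. Hence (8) applies to every iterate and to every global minimizer.

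Finally, let $u_\phi$ be the minimizer of $R_\phi$, and let $g(\phi)=R_\phi(u_\phi)$. With $\langle h,h'\rangle_\phi=\langle h,h'\rangle+E_\phi[\langle a,h\rangle\langle a,h'\rangle]$, we have

$$\langle u_\phi,h\rangle_\phi=E_\phi[b\langle a,h\rangle],\qquad R_\phi(u)=g(\phi)+\|u-u_\phi\|_\phi^2. \tag{9}$$

**Remark 1.** *Writing a robust objective as a minimum over weights is classical; see [14] for robust losses and [5] for tilted risks. Our task is to find out when the function of the weights that remains after eliminating $u$ is convex.*

### 2.2. Main Results

The constant $27$ comes from the following inequality for ridge residuals.

**Lemma 1.** *Let $\phi$ be a probability vector with $E_\phi b^2\le\beta^2$, where $\beta\ge1$. For every $h\in\mathcal H_K^n$,*

$$\Big(\eta\,E_\phi\big[r(u_\phi)^2\langle a,h\rangle^2\big]\Big)^{1/2}\le\beta\big(27^{-1/2}+3\eta^{1/4}\big)\|h\|_\phi. \tag{10}$$

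**Proof of Lemma 1.** Write $E=E_\phi$. By (9) and the Cauchy–Schwarz inequality, $\|u_\phi\|_\phi\le(Eb^2)^{1/2}\le\beta$. Therefore the set $S$ of pairs with $|\langle a,u_\phi\rangle|>\beta\eta^{-1/4}$ has $\phi(S)\le\eta^{1/2}$.

The solution of (9) is linear in $b$. Split $u_\phi=u_0+u_1$, where $u_0$ corresponds to the labels $b1_{S^c}$ and $u_1$ to $b1_S$. The same estimate gives $\|u_1\|\le\sqrt2\eta^{1/4}$, so $|\langle a,u_1\rangle|\le\sqrt2\eta^{-1/4}$. Considering $S$ and $S^c$ separately, we obtain

$$\big|r(u_\phi)-1_S\langle a,u_0\rangle\big|\le\max\{\beta,\sqrt2\}\,\eta^{-1/4}+\sqrt2\le3\beta\eta^{-1/4}.$$

By Minkowski's inequality, it remains to prove

$$\eta\,E\big[1_S\langle a,u_0\rangle^2\langle a,h\rangle^2\big]\le\frac{\beta^2}{27}\|h\|_\phi^2. \tag{11}$$

Introduce the inner product $\langle h,h'\rangle_S=\langle h,h'\rangle+E[1_S\langle a,h\rangle\langle a,h'\rangle]$. By (6), every $h$ satisfies

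$$\eta\,E[1_S\langle a,h\rangle^4]\le\|h\|^2\,E[1_S\langle a,h\rangle^2]\le\tfrac14\|h\|_S^4 .$$

Suppose that $\|h\|_S=\|h'\|_S=1$ and $\langle h,h'\rangle_S=\varrho$. Apply the last bound to $h\pm h'$, and use $16x^2y^2\le(x+y)^4+(x-y)^4$. This gives

$$\eta\,E\big[1_S\langle a,h'\rangle^2\langle a,h\rangle^2\big]\le\frac{(2+2\varrho)^2+(2-2\varrho)^2}{64}=\frac{1+\varrho^2}{8}. \tag{12}$$

In (11) we may assume $\|h\|_S=1$ and $P:=\|u_0\|_S^2>0$. Take $h'=u_0/\sqrt P$. Put $z=1_{S^c}(b-\langle a,u_0\rangle)$ and $Z=(Ez^2)^{1/2}$. The normal equation for $u_0$ reads

$$\langle u_0,w\rangle_S=E[z\langle a,w\rangle]\quad\text{for all }w.$$

The choice $w=u_0$ gives $P=E[z(b-z)]\le Z(\beta-Z)$, and in particular $Z>0$. The choice $w=h$ gives

$$\varrho^2P\le Z^2E[1_{S^c}\langle a,h\rangle^2]=Z^2(\|h\|_\phi^2-1).$$

Together with (12), this shows that the left side of (11), divided by $\|h\|_\phi^2$, is at most

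$$\frac{P(1+\varrho^2)}{8(1+\varrho^2P/Z^2)} .$$

This expression is monotone in $\varrho^2\in[0,1]$, so it suffices to check the endpoints. At $\varrho^2=0$ it equals $P/8\le\beta^2/32$. At $\varrho^2=1$ it equals

$$\frac{PZ^2}{4(P+Z^2)}\le\frac{Z^2(\beta-Z)}{4\beta}\le\frac{\beta^2}{27},$$

because the first fraction increases with $P$. This proves (11). □

Define

$$q=2\theta e^{\theta\eta}\big(27^{-1/2}+3\eta^{1/4}\big)^2. \tag{13}$$

For fixed $\theta$, this quantity tends to $2\theta/27$ as $\eta\to0$.

**Lemma 2.** *The function $g+\frac q\tau\mathrm{KL}(\cdot\,\|\,p)$ is convex on $\Phi$. Consequently, for $\phi,\phi'\in\Phi$,*

$$g(\phi')\ge g(\phi)+(E_{\phi'}-E_\phi)\,r(u_\phi)^2-\tfrac q\tau\mathrm{KL}(\phi'\,\|\,\phi). \tag{14}$$

**Proof of Lemma 2.** Differentiate along a line in $\Phi$ with velocity $\dot\phi$, and write $r=r(u_\phi)$. Since $u_\phi$ minimizes $R_\phi$, we have $\dot g=\sum\dot\phi\,r^2$. Differentiating the normal equation gives $\langle\dot u,h\rangle_\phi=-\sum\dot\phi\,r\langle a,h\rangle$. Hence

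$$\ddot g=2\sum\dot\phi\,r\langle a,\dot u\rangle=-2\|\dot u\|_\phi^2 .$$

The second derivative of $\mathrm{KL}(\phi\,\|\,p)$ is $I=\sum\dot\phi^2/\phi$. On $\Phi$, Lemma 1 applies with $\beta^2=e^\tau$. By the Cauchy–Schwarz inequality,

$$\|\dot u\|_\phi^2\le I^{1/2}\big(E_\phi[r^2\langle a,\dot u\rangle^2]\big)^{1/2}\le\Big(\frac{qI}{2\tau}\Big)^{1/2}\|\dot u\|_\phi .$$

Thus $\ddot g+qI/\tau\ge0$. Inequality (14) is the tangent inequality for this convex function. □

We can now extend the convergence guarantee of [4].

**Theorem 1.** *Suppose that $\eta\le1$ and $q<1$. There is an absolute constant $c_*>0$ such that, for every sample with $|y_i|\le M$, the iteration (2) satisfies*

$$L(c^k)-\min L\le\big(1-c_*(1-q)\,\alpha\lambda\beta_{\min}\big)^k\,\big(L(0)-\min L\big). \tag{15}$$

*The condition $q<1$ holds whenever $\theta\le1/22$. For any $\theta<27/2$, it holds when $\eta$ is small enough.*

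**Proof of Theorem 1.** The last two statements follow from (13). We prove (15) through a Polyak–Łojasiewicz inequality, in the manner of [15].

Since $18\tau\le q$, we have $\tau<1/18$. Moreover, whenever $\|u\|\le1$,

$$\tau r_{ij}(u)^2\le\theta(1+\sqrt{2\eta})^2\le27q/2<27/2. \tag{16}$$

Let $\mathcal L(u)\le1$, and let $u^*$ be a global minimizer. Put

$$\phi=\phi^u,\qquad\phi'=\phi^{u^*},\qquad d=u-u_\phi,\qquad U=r(u)^2-r(u_\phi)^2,\qquad D=\mathrm{KL}(\phi'\,\|\,\phi).$$

Applying (7) first at $(u^*,\phi')$ and then at $(u,\phi')$, we get

$$\mathcal L(u^*)\ge g(\phi')+\tfrac1\tau\mathrm{KL}(\phi'\,\|\,p)=g(\phi')-R_{\phi'}(u)+\mathcal L(u)+\tfrac1\tau D .$$

Substituting (14) and (9) yields

$$\mathcal L(u)-\mathcal L(u^*)\le\|d\|_\phi^2+(E_{\phi'}-E_\phi)U-\tfrac{1-q}\tau D. \tag{17}$$

We have $\|u_\phi\|^2\le R_\phi(u)\le\mathcal L(u)\le1$, so (16) holds for both $u$ and $u_\phi$. Since $U=\langle a,d\rangle(r(u)+r(u_\phi))$, it follows that $\tau E_\phi U^2\le54\|d\|_\phi^2$.

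By (8) and (16), $\phi'/\phi\le C_0:=e^{14}$. On $[0,C_0]$ we have $x\log x-x+1\ge(x-1)^2/(2C_0)$, so $E_\phi(\phi'/\phi-1)^2\le2C_0D$. Therefore

$$(E_{\phi'}-E_\phi)U\le\big(2C_0D\,E_\phi U^2\big)^{1/2}\le\frac{1-q}\tau D+\frac{27C_0}{1-q}\|d\|_\phi^2 .$$

Also $\langle\nabla\mathcal L(u),d\rangle=2\|d\|_\phi^2$ and $\|d\|\le\|d\|_\phi$, which give $2\|d\|_\phi\le\|\nabla\mathcal L(u)\|$. Inserting these bounds into (17), we obtain

$$\mathcal L(u)-\min\mathcal L\le\frac{7C_0}{1-q}\|\nabla\mathcal L(u)\|^2 .$$

For $f=\sum_ic_iK_{x_i}$, each component of the gradient $\nabla_fL=B\sqrt\lambda\,\nabla\mathcal L$ lies in the span of the $K_{x_i}$. The vector $\nabla_cL$ lists the values of $\nabla_fL$ at the sample points. Hence

$$|\nabla_cL|^2\ge\beta_{\min}\|\nabla_fL\|^2\ge\frac{(1-q)\lambda\beta_{\min}}{7C_0}\,(L-\min L).$$

Each step of (2) decreases $L$ by at least $\frac\alpha2|\nabla_cL|^2$. This proves (15) with $c_*=1/(14C_0)$. □

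We turn to examples. Given $\mu>0$, weights $\sigma_1,\dots,\sigma_J>0$ and vectors $d_1,\dots,d_J$ in the closed unit ball of $\mathbb R^n$, consider the model function

$$F(v)=G(v)+|v|^2,\qquad G(v)=(1-\mu v_1)^2+\sum_{l=1}^J\frac{\sigma_l}\theta\big(1-e^{-\theta(d_l\cdot v)^2}\big). \tag{18}$$

The $m^2$ terms of TGL cannot be chosen independently, because they come from only $m$ points. The following arrangement nevertheless reproduces any function of the form (18). We write $e_1$ for the first coordinate vector.

**Definition 1.** *Let $0<\delta<1$, and write $x_i=x_0+s\xi_i$ for a base point $x_0$. The sample is $\delta$-adapted to $F$ if it splits into two core groups and $J$ outer groups with the following properties.*

1. *In one core group, $y_i=-M$ and $|\xi_i|\le\delta\sqrt\eta$. In the other, $y_i=M$ and $|\xi_i-2\mu\sqrt{\eta/e}\,e_1|\le\delta\sqrt\eta$. Their proportions of the sample differ by at most $\delta$.*
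2. *In outer group $l$, $y_i=0$ and $|\chi(\xi_i)-d_l|\le\delta$. Its proportion of the sample is within $\delta\eta$ of $\sigma_l\eta/2$.*
3. *$K(x_i,x_j)\ge(1-\delta^2)\kappa^2$ for all $i,j$.*

For such a sample, $\mathbf K$ has positive entries. It therefore has a unit eigenvector $\mathbf w$ for $\beta_{\max}$ with nonnegative entries. Define

$$\psi=\beta_{\max}^{-1/2}\sum_i\mathbf w_iK_{x_i},\qquad v(u)=\big(\langle u^1,\psi\rangle,\dots,\langle u^n,\psi\rangle\big).$$

Then $\|\psi\|=1$ and $|v(u)|\le\|u\|$, with equality when $u=v\psi$ for some $v\in\mathbb R^n$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $\theta\ge1$ and $\Lambda=2+\theta+\mu+J+\sum_l\sigma_l$, and suppose that $\Delta:=\Lambda^C(\delta+\sqrt\eta)\le1$. For every $\delta$-adapted sample, the function*

$$\mathcal L(u)-\|u\|^2-G(v(u))$$

*and its gradient are bounded in norm by $\Delta$ on the ball $\|u\|\le3$.*

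**Proof of Lemma 3.** Write $H\approx H'$ when $H-H'$ and its gradient are bounded on this ball by $\Lambda^{O(1)}(\delta+\sqrt\eta)$, with an absolute exponent.

Property 3 and the bound $\|\sum_i\mathbf w_iK_{x_i}\|\le\kappa\sum_i\mathbf w_i$ give $\langle K_{x_j}/\kappa,\psi\rangle\ge1-\delta^2$. Thus $\|K_{x_j}/\kappa-\psi\|\le\sqrt2\delta$. The linear maps $u\mapsto u(x_j)/\kappa$ and $u\mapsto v=v(u)$ therefore differ by at most $\sqrt2\delta$ in operator norm.

We evaluate $H(u)=E_p[(1-e^{-\tau r(u)^2})/\tau]$ using (5). The outer groups together have proportion at most $\Lambda\eta$. There are three kinds of pairs.

*(1) Two core points.* If they lie in the same group, then $r_{ij}\approx0$. If they lie in different groups, then $r_{ij}\approx\pm\sqrt2(\mu v_1-1)$, and such pairs have proportion $\approx1/2$. In both cases $r_{ij}$ and its gradient are bounded by $\Lambda^{O(1)}$. Since $\tau=\theta\eta$, we get $(1-e^{-\tau r_{ij}^2})/\tau\approx r_{ij}^2$. These pairs contribute $\approx(1-\mu v_1)^2$.

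*(2) A core point and a point of outer group $l$, in either order.* Here $\sqrt\eta\,r_{ij}\approx\pm d_l\cdot v$. The proportion of such pairs, divided by $\eta$, is $\approx\sigma_l$. The summand equals $(1-e^{-\theta(\sqrt\eta r_{ij})^2})/(\theta\eta)$, so these pairs contribute $\approx\frac{\sigma_l}\theta(1-e^{-\theta(d_l\cdot v)^2})$.

*(3) Two outer points.* These pairs have proportion at most $\Lambda^2\eta^2$. By (6) and $\theta\ge1$, the summand and its gradient are bounded by $1/\eta$. They contribute $\approx0$.

Hence $H\approx G(v)$. In particular $\tau H\le\Lambda^{O(1)}\eta$, which is at most $1/2$ if $C$ is large enough. It follows that $\mathcal L(u)-\|u\|^2=-\tau^{-1}\log(1-\tau H)\approx H$. □

**Lemma 4.** *For every $\theta>27/2$, there are $\mu,\sigma>0$ and $0<v_*<v^\circ<1$ such that $F_1(x)=(1-\mu x)^2+x^2+\frac\sigma\theta(1-e^{-\theta x^2})$ satisfies*

$$F_1'(v_*)>0,\qquad F_1(v^\circ)<\min_{x\le v_*}F_1(x). \tag{19}$$

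**Proof of Lemma 4.** Put $\sigma=\nu(1+\mu^2)$ and $h_\nu(z)=z(1+\nu e^{-z^2})$. Then

$$F_1'(x)=\frac{2(1+\mu^2)}{\sqrt\theta}\Big(h_\nu(\sqrt\theta x)-\frac{\mu\sqrt\theta}{1+\mu^2}\Big).$$

We have $h_\nu'(z)=1-\nu(2z^2-1)e^{-z^2}$. On $z\ge0$, the function $(2z^2-1)e^{-z^2}$ is unimodal, with maximum $2e^{-3/2}$ at $z=\sqrt{3/2}$. For $\nu>e^{3/2}/2$, the function $h_\nu$ therefore increases on an interval $[0,z_1]$ and decreases on an interval $[z_1,z_2]$.

As $\nu\downarrow e^{3/2}/2$, both $z_1$ and $z_2$ tend to $\sqrt{3/2}$, and $h_\nu(z_1)\to\sqrt{27/8}$. Since $\theta>27/2$, we can fix $\nu$ with $h_\nu(z_1)<\sqrt\theta/2$ and $z_2<\sqrt\theta$. Set $v_*=z_1/\sqrt\theta$ and $v^\circ=z_2/\sqrt\theta$.

The quantity $\mu\sqrt\theta/(1+\mu^2)$ increases from $0$ to $\sqrt\theta/2$ on $[0,1]$, so it equals $h_\nu(z_1)$ at some $\mu_0\in(0,1)$. For $\mu=\mu_0$, the function $F_1$ is strictly decreasing on $[0,v^\circ]$. Since $F_1(x)\ge F_1(0)$ for $x\le0$, the second inequality in (19) holds. It persists when $\mu$ is slightly smaller than $\mu_0$, and then the first inequality holds too. □

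**Theorem 2.** *For every $\theta>27/2$, there are $\delta,c_\theta>0$, depending only on $\theta$, with the following property. Suppose that $\eta\le\delta^2$, and that $X$ contains a ball of radius $2s$ on which $K(x,x')\ge(1-\delta^2)\kappa^2$. Then there is a distribution $\rho$ on $X\times[-M,M]$ such that, for $m$ independent observations from $\rho$, with probability tending to one as $m\to\infty$:*

1. *$L$ has a local minimizer that is not global;*
2. *for every step size allowed in (2) and every $k$, $\;L(c^k)\ge\min L+c_\theta B^2\ge(1+c_\theta)\min L$.*

**Proof of Theorem 2.** Take $\mu,\sigma,v_*,v^\circ$ from Lemma 4, and use (18) with $J=1$ and $d_1=e_1$. Let $3c_\theta$ be the gap in the second inequality of (19). Choose $\delta$ so small that $\Delta<\min\{1,c_\theta,F_1'(v_*)\}$ whenever $\eta\le\delta^2$.

Let $x_0$ be the center of the given ball. In the coordinates $\xi$, let $\rho$ be a mixture of uniform distributions on three balls. Two have radius $\delta\sqrt\eta$, centers $0$ and $2\mu\sqrt{\eta/e}\,e_1$, labels $-M$ and $M$, and equal masses. The third has radius $\delta/2$, center $\sqrt2e_1$, label $0$ and mass $\sigma\eta/2$. For small $\delta$, all three lie in $|\xi|\le2$. By the law of large numbers, the sample is $\delta$-adapted with probability tending to one. Assume from now on that it is.

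Let $\Omega=\{u:v_1(u)\le v_*\}$. Lemma 3 gives $\mathcal L(v^\circ e_1\psi)\le F_1(v^\circ)+\Delta$. It also gives $\mathcal L(u)\ge F_1(v_1(u))-\Delta$ for $\|u\|\le1$. Therefore

$$\mathcal L(u)\ge\min\mathcal L+c_\theta\qquad\text{for }u\in\Omega,\ \|u\|\le1. \tag{20}$$

At points of $\partial\Omega$ with norm at most $3$, the derivative of $\mathcal L$ in the outward direction $e_1\psi$ is at least $F_1'(v_*)-\Delta>0$. A minimizer of $\mathcal L$ over $\Omega$ has norm at most one, so it cannot lie on $\partial\Omega$. It is thus a local minimizer, and by (20) it is not global.

It remains to show that the iterates stay in $\Omega$. The unit coefficient vector $\hat c=(\mathbf w_ie_1)_{i=1}^m$ represents a positive multiple of $e_1\psi$. Because $\mathbf w$ is an eigenvector of $\mathbf K$, the coordinate $v_1$ is a positive multiple of $c\cdot\hat c$. In coefficient space, $\Omega$ is therefore a half-space containing $0$, with outward normal $\hat c$.

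Suppose that $c^k\in\Omega$ is at distance $D$ from the boundary. The boundary point $c^k+D\hat c$ corresponds to some $u$ with $\|u\|\le3$, by (8). The Hessian bound gives

$$\hat c\cdot\nabla L(c^k)\ge\hat c\cdot\nabla L(c^k+D\hat c)-\gamma D>-\gamma D .$$

The next step thus moves outward by less than $\alpha\gamma D\le D$, and $c^{k+1}\in\Omega$. The second claim follows from (20) and $\min L\le B^2$. □

**Corollary 1.** *Fix $X$, $K$ and $M$, and let $\lambda=\lambda(s)$ be bounded. Let $t_*(s)$ be the supremum of all $T$ such that (2) gives $L(c^k)\to\min L$ for every $t\in(-T,0)$ and every sample with $|y_i|\le M$. Then*

$$t_*(s)=\Big(\frac{27e}{8}+o(1)\Big)\frac{\lambda s^{2n+2}}{\kappa^2M^2}\qquad\text{as }s\to0 .$$

**Proof of Corollary 1.** We have $\eta\to0$, so Theorem 1 gives the lower bound. For the upper bound, choose an interior point $x_0$ with $K(x_0,x_0)>(1-\delta^2)\kappa^2$. By continuity, the ball of radius $2s$ about $x_0$ satisfies the hypothesis of Theorem 2 for small $s$. Finally, $\theta=27/2$ corresponds to the stated value of $|t|$ by (3). □

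**Remark 2.** *Convexity in $f$, the route taken in [4], cannot reach this threshold. For $\theta=12$, $\mu=1$ and $\sigma=5$, we have $F_1(8^{-1/2})<0.87$ and $F_1''(8^{-1/2})=4-20e^{-3/2}<0$. By Lemma 3, there are samples covered by Theorem 1 for which $L$ is nonconvex on a segment inside $\{L<L(0)\}$.*

**Remark 3.** *Theorem 2 also applies at a fixed bandwidth, such as $s=1$, when $X$ contains a ball of radius $2s$, $\lambda$ is small and $K$ is a wide Gaussian kernel.*

## 3. Computing Algorithm

Above the threshold we replace descent by repeated fitting to random subsets, as in RANSAC [16]. The analysis uses a leave-one-out argument of the kind given by Zhang [17].

---

**Algorithm 1** Pair sampling for TGL with a negative tilt

**Input:** the sample, the parameters $t,\lambda,s$, and an accuracy $\varepsilon\in(0,1]$.

1. Set $Q=\lceil8/(\varepsilon\eta)\rceil$.
2. Repeat the following $\lceil4e^{8\theta/\varepsilon}\rceil$ times.
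   - Draw $Q-1$ ordered pairs $(i_l,j_l)$ independently and uniformly.
   - Compute the minimizer of $\sum_lV_{i_lj_l}(f)+Q\lambda\|f\|^2$.

**Output:** the computed minimizer $\hat f$ with the smallest value of $L$.

---

Each repetition solves one ridge regression, which is a linear system of size $mn$.

**Theorem 3.** *For every $t<0$, every $\eta\le1$ and every sample with $|y_i|\le M$, Algorithm 1 returns $\hat f$ with $L(\hat f)\le(1+\varepsilon)\min L$ with probability at least $5/6$.*

**Proof of Theorem 3.** Let $u^*$ minimize $\mathcal L$, and put $\phi=\phi^{u^*}$ and $R=R_\phi$. Since $\nabla R(u^*)=\nabla\mathcal L(u^*)=0$, the point $u^*$ also minimizes $R$. By (7),

$$\mathcal L(u)-\mathcal L(u^*)\le R(u)-R(u^*),\qquad R(u^*)\le\mathcal L(u^*).$$

It therefore suffices that one repetition produces $u$ with $R(u)\le(1+\varepsilon)R(u^*)$.

First suppose that $Q$ pairs are drawn independently from $\phi$, with residual functions $r_1,\dots,r_Q$. Let $\hat u$ minimize $\sum_lr_l(u)^2+Q\|u\|^2$, and let $u^{(l)}$ be the minimizer when the term $r_l^2$ is removed. The reduced objective is $2Q$-strongly convex, and its gradient at $\hat u$ has norm at most $2|r_l(\hat u)|/\sqrt\eta$. Hence

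$$\|u^{(l)}-\hat u\|\le\frac{|r_l(\hat u)|}{Q\sqrt\eta}\le\frac\varepsilon8|r_l(\hat u)|,\qquad|r_l(u^{(l)})-r_l(\hat u)|\le\frac{|r_l(\hat u)|}{Q\eta}\le\frac\varepsilon8|r_l(\hat u)| .$$

The triangle inequality in $\mathbb R\times\mathcal H_K^n$ and the bound $(1+\sqrt2\varepsilon/8)^2\le1+\varepsilon/2$ give

$$r_l(u^{(l)})^2+\|u^{(l)}\|^2\le(1+\varepsilon/2)\big(r_l(\hat u)^2+\|\hat u\|^2\big).$$

Average over $l$, replace $\hat u$ by $u^*$ on the right using the minimality of $\hat u$, and take expectations. The $l$-th pair is independent of $u^{(l)}$, so

$$\mathbb E\,R(u^{(Q)})\le(1+\varepsilon/2)R(u^*).$$

Markov's inequality, applied to $R(u^{(Q)})-R(u^*)\ge0$, shows that $Q-1$ pairs drawn from $\phi$ succeed with probability at least $1/2$.

By (8), $p\ge e^{-\tau}\phi$. Thus $Q-1$ uniform pairs succeed with probability at least $\frac12e^{-\tau(Q-1)}\ge\frac12e^{-8\theta/\varepsilon}$. All repetitions fail with probability at most $e^{-2}<1/6$. □

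**Remark 4.** *The arguments for Theorems 1 and 3 use only the form (4) and the bounds (6). They therefore also apply to ordinary tilted ridge regression, with feature vectors of norm at most $A$ and labels bounded by $B$.*

## 4. Computational Lower Bound

We now show that the exponential dependence on $\theta$ in Theorem 3 is necessary. We use the Gap Exponential Time Hypothesis [18,19], in its randomized form [20].

**Assumption 1.** *There are constants $\zeta\in(0,1)$ and $c_1>0$ such that no randomized algorithm running in time $O(2^{c_1N})$ distinguishes, with probability at least $2/3$, satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\zeta N$ clauses.*

Call an instance of (1) *standard* if it meets the following conditions:

- $s=M=1$, and the inputs are distinct points in the ball of radius $2$;
- $K(x,x')=e^{-|x-x'|^2/W^2}$ for some width $W$;
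- $n$, $W$ and $1/\eta$ lie in $[1,m]$;
- the sample, $t$, $\lambda$ and $W$ consist of rational numbers with $O(\log m)$ bits each.

An algorithm *$\varepsilon$-solves* an instance if, with probability at least $2/3$, it returns $c$ with $L(c)\le(1+\varepsilon)\min L$.

**Theorem 4.** *Under Assumption 1, there are constants $\varepsilon_0,c_0>0$ with the following properties.*

1. *No randomized algorithm $\varepsilon_0$-solves all standard instances in time $e^{c_0\theta}m^{O(1)}$.*
2. *If $\vartheta(m)/\log m\to\infty$, no randomized polynomial-time algorithm $\varepsilon_0$-solves all standard instances with $\theta\le\vartheta(m)$.*

**Proof of Theorem 4.** We encode clauses by mutually exclusive linear equations, a standard device for feasible subsystem problems (cf. [11]). The main point is to realize them in TGL with $\theta=O(N)$.

*(1) The model function.* Take a formula with $N$ clauses. By repeating literals and adding unused variables, we may assume that each clause has three literals and that there are $3N$ variables. Put $n=3N+1$ and $\mu=\lceil20/\sqrt\zeta\rceil$. Write $v\in\mathbb R^n$ as

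$$v_1=\frac z\mu,\qquad v_{1+i}=\frac{w_i}{\mu\sqrt N}\quad(1\le i\le3N).$$

Represent each literal by $w_i$ or $-w_i$, according to its sign. To a clause with literals $\ell_1,\ell_2,\ell_3$, attach the nine linear forms

$$\ell_j-z,\quad\ell_j+z\quad(j=1,2,3),\qquad\ell_1+\ell_2+\ell_3-kz\quad(k=-1,1,3).$$

Each of these $J=9N$ forms equals $5\mu\sqrt N\,d_l\cdot v$ for a vector $d_l$ with $|d_l|\le\sqrt{18}/5<1$. Let $F$ be given by (18), with

$$\theta=\frac{4C_1N}{e},\qquad\sigma_l=\frac\theta{24N}.$$

Here $C_1$ is an integer, depending only on $\zeta$, such that $\theta\ge400\mu^2N\log(24/\zeta)$.

*(2) Satisfiable formulas.* Take $z=1$ and a satisfying assignment $w\in\{-1,1\}^{3N}$. Four forms vanish in each clause, and $|v|^2=4/\mu^2\le\zeta/100$. Hence $24\min F\le5+\zeta/4$.

*(3) Formulas far from satisfiable.* Suppose that every assignment violates at least $\zeta N$ clauses. If $z\le1/2$, then $24F\ge6$.

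If $z>1/2$, call a form small when its absolute value is less than $z/2$. At most one of $\ell_j\pm z$ is small for each $j$, and at most one of the last three forms is small. Thus each clause has at most four small forms.

If a clause has four, then each $\ell_j$ is within $z/2$ of $z\,\mathrm{sgn}\,\ell_j$. It follows that $|\sum_j\mathrm{sgn}\,\ell_j-k|<2$ for some $k\in\{-1,1,3\}$. The three signs are then not all negative, so the assignment $\mathrm{sgn}\,w$ satisfies the clause (zero coordinates may be assigned arbitrarily).

Consequently, at least $(5+\zeta)N$ forms have absolute value at least $1/4$. For each of them, $\theta(d_l\cdot v)^2\ge\theta/(400\mu^2N)\ge\log(24/\zeta)$. In all cases,

$$24F(v)\ge(1-\zeta/24)(5+\zeta)\ge5+3\zeta/4 .$$

*(4) The TGL instance.* In Lemma 3 we have $\Lambda=O(N)$. Choose

$$\delta=N^{-C_2},\qquad\lambda=\delta^2,\qquad t=-C_1N\lambda,\qquad W=4/\delta.$$

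Then (3) gives the value of $\theta$ above, and $\eta=e\delta^2/2$. Take the integer $C_2$ so large that $\Delta\le\zeta/200$ for all large $N$. On the ball of radius $2$, we have $K\ge1-\delta^2$.

For a suitable constant $C_3$ and any $m\ge N^{C_3}$, a standard $\delta$-adapted instance can be built in time polynomial in $m$. We round the group sizes, solve $\chi(\xi)=d_l$ approximately by bisection along the ray through $d_l$, and pick distinct rational points within the tolerances of Definition 1.

Lemma 3 and (8) give $|\min\mathcal L-\min F|\le\Delta$. In the satisfiable case, $24\min\mathcal L\le5+0.37\zeta$. In the other case, $24\min\mathcal L\ge5+0.63\zeta$. Set $\varepsilon_0=\zeta/50$. In the satisfiable case, a $(1+\varepsilon_0)$-approximate minimizer has $24\mathcal L\le5+0.48\zeta$. Evaluating the objective at the output to constant accuracy therefore distinguishes the two cases. This takes time polynomial in $m$ and the output length.

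*(5) Running times.* For the first claim, take $m=N^{C_3}$. The total time is $2^{O(c_0N)}N^{O(1)}$, which contradicts Assumption 1 when $c_0$ is small.

For the second claim, take $m=\lceil2^{c_2N}\rceil$, with $c_2>0$ so small that the total time $m^{O(1)}$ is $O(2^{c_1N})$. Then $\theta=O(\log m)$, so $\theta\le\vartheta(m)$ for large $N$. This again contradicts Assumption 1. □

**Remark 5.** *By (8), the optimal tilted weights differ from the uniform weights by at most $1-e^{-\tau}\le\theta\eta$ in total variation. To discard a fixed fraction of the pairs, one needs $\theta$ of order at least $1/\eta$. For small $\eta$, this lies far above the threshold $27/2$.*

## 5. Conclusions

We have determined how far the computational guarantee for negatively tilted gradient learning can be extended. For bounded labels and $\eta\le1$, the range of $t$ need not depend on the sample size or on the spectrum of the kernel matrix. In the small-bandwidth limit, gradient descent is guaranteed to succeed up to $|t|\sim(27e/8)\lambda s^{2n+2}/(\kappa^2M^2)$ and no further. At any fixed relative accuracy, polynomially many ridge regressions extend this range by a factor of order $\log m$. Under Assumption 1, no polynomial-time algorithm extends it by a larger order.

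These results concern optimization in the worst case, and they do not exclude a benign landscape for particular data distributions. Three questions remain open: the exact threshold when $\eta$ is not small, the optimal dependence on $\varepsilon$ in Theorem 3, and the complexity in fixed input dimension.
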